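# Online Stochastic Gradient Descent Solves Phase Retrieval with Arbitrary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic gradient descent (SGD) on the non-smooth amplitude loss solves phase retrieval from any initialization in $O(d\log d)$ steps, provided that the sampling vectors are Gaussian. We study the same problem for an arbitrary law of the measurements. To each law we attach a coherence number $\chi\in[1,d]$. We prove that SGD, with boundedly many columns and a small Gaussian perturbation, comes within any fixed error of the global minimum in $d\cdot\mathrm{poly}(\chi)$ steps from any initialization. It needs $\Omega(d\log\chi)$ steps, and a variant with lagged weights needs only $O(d\log^3(2\chi))$. In particular, SGD has linear sample complexity exactly when $\chi$ is bounded. Gaussian measurements have $\chi\asymp d$, whereas ptychography with any localized probe has bounded $\chi$. For ptychography we further show that a single column suffices, even though the loss can then have spurious local minima of constant height.

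## 1 Introduction

In phase retrieval we observe magnitudes $b\approx|\langle a,x\rangle|$ for known sampling vectors $a$, and look for a signal $x\in\mathbb C^d$ that explains them. The main example in imaging is ptychography, where the sampling vectors are the translates and modulations of one localized probe. Its standard algorithm, the ptychographic iterative engine [18], is SGD on the amplitude least squares objective [17].

Tan and Vershynin [20] proved that online SGD minimizes this non-smooth, non-convex objective from an arbitrary initialization in $O(d\log d)$ steps, when the sampling vectors are real and rotationally invariant. Symmetry reduces their process to a Markov chain on two summary statistics. They asked what happens for non-Gaussian measurements and for low-rank matrices, and whether non-convex problems admit a useful notion of complexity.

General measurements offer no such reduction, and their landscape need not be benign. This paper gives an answer that uses neither property. The running time turns out to depend on how close to rank one a nearly optimal solution is forced to be.

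### 1.1 Main Results

**Assumption 1.1.**

- (A) (Fresh measurements) The pairs $(a^{(k)},b^{(k)})$ are independent copies of a pair $(a,b)\in\mathbb C^d\times[0,\infty)$.
- (B) (Isotropy) $\|a\|=1$ and $\mathbb Eaa^*=I/d$.
- (C) (Scale) $\mathbb Eb^4\le1$.

Any finite spanning family satisfies (B) after whitening, normalizing the rows, and sampling them in proportion to their squared norms as in [19]. Condition (C) fixes the unit in which errors are measured. No relation between $a$ and $b$ is assumed, so noise and low-rank sensing, $b=|a^*V|$, are included.

The iterate is a matrix $X\in\mathbb C^{d\times p}$. Its columns are called modes in imaging [21], and $p=1$ is the usual problem. For such $X$, and for positive semidefinite $Z$, put
$$f(X)=\tfrac12\mathbb E\big(|a^*X|-b\big)^2,\qquad F(Z)=\tfrac12\mathbb E\big(\sqrt{a^*Za}-b\big)^2,\qquad F_*=\min_{Z\succeq0}F(Z).$$
The function $F$ is convex and $f(X)=F(XX^*)$, so $F_*$ is at most the loss of any signal.

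Given a step size $\eta\in(0,1]$ and a noise level $\theta\in(0,1]$, we iterate
$$X^{(k+1)}=X^{(k)}+\eta\left(\frac{b}{\max(|u|,\eta b)}-1\right)a\,u+\sqrt{\frac{2\theta\eta}{pd}}\;W^{(k)}.\tag{1.1}$$
Here $(a,b)=(a^{(k)},b^{(k)})$, $u=a^*X^{(k)}$ and $0/0=0$. The entries of $W^{(k)}$ have independent standard normal real and imaginary parts. This is the update of [20] with a Gaussian perturbation and a safeguard against small denominators. Our upper bounds also hold without the safeguard.

After an even number $K$ of steps, the output $\widehat X$ is $X^{(k)}$ for a uniformly random $k\in[K/2,K)$. We say that a run has *tolerance* $\gamma\in(0,\theta]$ if
$$\eta=c\gamma^5,\qquad K\ge Cd\,\gamma^{-6}\log\frac{2+\|X^{(0)}\|^2/d}{\gamma}.\tag{1.2}$$

**Definition 1.2 (Coherence number).**
$$\chi(\epsilon)=1\vee\min\left\{\frac{\operatorname{tr}Z^2}{d}:\ Z\succeq0,\ F(Z)\le F_*+\epsilon\right\}.$$

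We always have $\chi(\epsilon)\le d$. To interpret the definition, take $x$ with entries of modulus one. The matrix $xx^*$ has $\operatorname{tr}Z^2/d=d$, while its diagonal blocks of size $m$ alone give the value $m$. Thus $\chi$ counts the coordinates across which a near-solution must keep a coherent phase.

**Theorem 1.3 (Main result).** *Suppose Assumption 1.1 holds and $0<\epsilon\le1/16$.*

*(a) Let $\chi\ge\chi(\epsilon)$, $p\ge1/\epsilon$ and $\theta=\epsilon$. From any initialization, a run with tolerance $\epsilon^4/\chi$ satisfies*
$$\mathbb Ef(\widehat X)\le F_*+C\epsilon.$$

*(b) For any $p,\eta,\theta$, if $X^{(0)}=0$ and $\mathbb Ef(\widehat X)\le F_*+\epsilon$, then*
$$K\ge\frac d{18}\log\chi(\epsilon).$$

Hence, on any family of instances, (1.1) reaches each fixed accuracy in $O(d)$ steps from every start of norm $O(\sqrt d)$ if and only if $\chi(\epsilon)$ is bounded for each $\epsilon$. On every instance it does so in polynomially many steps with $O(d)$ memory. In the model of [20] we have $\chi\asymp d$ (Remark 4.1), so (b) forces a factor $\log d$.

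The lower bound can be approached for every law by changing the weight in (1.1). Section 5 describes a variant that restarts periodically and computes its weights from the endpoints of earlier runs.

**Theorem 1.4 (Nearly linear complexity for every law).** *Suppose Assumption 1.1 holds, $0<\epsilon\le1/16$ and $\chi\ge\chi(\epsilon)$. SGD with lagged weights reads $O(d\epsilon^{-12}\log^3(2\chi))$ samples once each, stores $O(d\epsilon^{-8}\log(2\chi))$ numbers, and returns $\widehat X$ with $\mathbb Ef(\widehat X)\le F_*+C\epsilon$.*

We next identify a class of measurements with bounded coherence number. Let $I=\sum_iP_i$ be a decomposition into orthogonal projections. The events $\mathcal E_i=\{\|P_ia\|^2>1/2\}$ are disjoint, and we set $\tilde a=\sum_i\mathbf 1_{\mathcal E_i}P_ia$.

**Definition 1.5 (Locality).** The law of $a$ is *$(m,\epsilon)$-local* if there is a random decomposition, independent of $(a,b)$ and with all ranks at most $m$, such that $\mathbb E(a-\tilde a)(a-\tilde a)^*\preceq\epsilon^2I/d$.

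In ptychography the coordinates are indexed by $(\mathbb Z/N)^n$, so $d=N^n$. For a unit probe $g$,
$$a_j=e^{2\pi i\langle\omega,j\rangle/N}g_{j-t},\qquad t,\omega\text{ independent and uniform.}\tag{1.3}$$

**Lemma 1.6 (Ptychography is local).** *Let $r\ge1$ and $s\ge1/r$. Suppose that in every coordinate $l$,*
$$\sum_j|j_l|\,|g_j|^2\le r,\qquad\sum_\omega\frac{|\omega_l|}{N}\,|\hat g_\omega|^2\le s,$$
*where $\hat g$ is the unitary Fourier transform and $|j_l|,|\omega_l|$ are cyclic distances to zero. Then for $0<\epsilon<1$, the law (1.3) is $(m,\epsilon)$-local with $m=(Cn^2rs/\epsilon^4)^n$.*

*Proof.* Deferred to Appendix A. ∎

The bound depends on the space–bandwidth product $rs$ of the probe, and not on $d$. One may always take $s=1$.

**Theorem 1.7 (Linear complexity with a single mode).** *Suppose Assumption 1.1 holds, $0<\epsilon\le1/16$, and the law of $a$ is $(m,\epsilon)$-local.*

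*(a) We have $\chi(\epsilon)\le2m$.*

*(b) Let $p=1$ and $\theta=c\epsilon^2$. From any initialization, a run with tolerance $\exp(-Cm/\epsilon^3)$ satisfies*
$$\mathbb Ef(\widehat X)\le\min_{x\in\mathbb C^d}f(x)+C\epsilon.$$

So perturbed SGD, with no spectral initialization and no overparametrization, fits ptychographic data to any fixed accuracy in $O(d)$ steps. It does so on a landscape that is not benign.

**Theorem 1.8 (Obstructions for a single mode).**

*(a) There is a probe with two pixels such that, for all large $d$, a noiseless instance of (1.3) with $p=1$ has a local minimum with $f\ge c$.*

*(b) For arbitrarily large $d$, there are a noiseless $(C,0)$-local instance and an initialization with the following property. If $p=1$, $\eta\le\theta$ and $\mathbb Ef(\widehat X)\le\epsilon\le c$, then $K\ge de^{c/\epsilon}$.*

By Theorems 1.3(a) and 1.7(a), extra modes therefore reduce the cost from exponential to polynomial in $1/\epsilon$.

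These results control the loss, and not the distance to a signal. Section 8.1 explains what they imply for recovery. We have not optimized the exponents, and the analysis of (1.1) needs the injected noise, which [20] does not.

### 1.2 Related Work

#### 1.2.1 Phase retrieval

For general measurements, Melnyk [17] proves that amplitude SGD and the ptychographic iterative engine approach critical points. Global guarantees for short-time Fourier measurements use direct inversion [11], a special initialization [4], or semidefinite programming [12].

The closest landscape result is due to McRae [15]. He bounds the loss of second-order critical points of the overparametrized amplitude objective, and leaves algorithmic guarantees for this non-smooth problem open. Our inequality (3.1), including its factor $2p-1$, is a version of his inequality for random iterates.

The Gaussian $d\log d$ lower bound for smooth single index models appears in [3].

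#### 1.2.2 SGD as a diffusion

Holley [8] used decreasing free energy to show that translation-invariant spin dynamics approach Gibbs states. Theorem 1.7(b) is a quantitative relative of that argument. Its proof also uses a path comparison as in [9], and the shifted partitions of [7].

Small relative Fisher information was proposed as a notion of stationarity in [2], and [14] draws algorithmic consequences from a similar notion for reversible chains. We establish such a bound for a non-smooth loss, with one sample per step and a step size independent of $d$.

#### 1.2.3 Non-convex optimization and first-order methods

The saddle-escape results [5, 13] assume a Lipschitz Hessian. The amplitude loss has none, and for local measurements smoothing leaves a Lipschitz constant that grows with $d$ at the scale of the signal. For low-rank factorizations of semidefinite programs, the iteration bounds in [16] also grow polynomially with the dimension.

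Theorem 1.4 implements matrix multiplicative weights [22] with Gaussian sketches [1]. Its new step is a relative error bound for a product of random matrices, in the spirit of [10], which allows a single pass over the data. The low-memory method of [24] makes repeated passes.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, $|u|$ is the norm of a row $u\in\mathbb C^p$, and $\operatorname{sgn}u=u/|u|$. Gradients refer to the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. A pair $(a,b)$ without an index is independent of everything else, and $\mathbb E_a$ averages over that pair alone. The letters $C,c$ denote positive absolute constants whose values may vary.

## 2 Outline of proof

### 2.1 Free energy in place of a state space

Put $T=\theta/p$ and $\tau=\eta/d$. By isotropy,
$$L(X):=d\,f(X)=\tfrac12\|X\|^2-\Phi(X)+\tfrac d2\mathbb Eb^2,\qquad\Phi(X)=d\,\mathbb E_ab|a^*X|.$$
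The function $\Phi$ is convex, with subgradient $\Gamma(X)=d\,\mathbb E_a[b\,a\operatorname{sgn}(a^*X)]$. We write $\nabla L(X)=X-\Gamma(X)$. Cauchy–Schwarz and isotropy give
$$\|d\,\mathbb E_a[a\,v]\|^2\le d\,\mathbb E_a|v|^2\quad\text{for every random row }v.\tag{2.1}$$
In particular $\|\Gamma\|\le\sqrt d$.

We will also use a scaling fact. If $\operatorname{tr}Z>d$, then shrinking $Z$ to trace $d$ decreases $F$, because $\mathbb Eb\sqrt{a^*Za}\le\sqrt{\operatorname{tr}Z/d}$. All comparison matrices may therefore be assumed to have trace at most $d$. This gives $\chi(\epsilon)\le d$.

Call a random matrix $Y$ *regular* if it has a smooth positive density $\rho$, and both $Y$ and $\nabla\log\rho(Y)$ are square integrable. For such $Y$, define
$$D=\nabla L+T\nabla\log\rho,\qquad\mathcal I(Y)=\frac1d\,\mathbb E\|D(Y)\|^2.$$
Up to scaling, this is the Fisher information relative to $e^{-L/T}$. The free energy has range $O(d)$ and dissipates at rate $d\,\mathcal I$. We deduce that $\mathcal I$ becomes small after $O(d)$ steps, whatever the landscape.

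### 2.2 Counting unstable directions

Heuristically, each unstable direction dissipates a constant amount of free energy per unit time. One such direction is invisible on the scale $d$. But if the loss exceeds $F(Z)$ for some $Z$ of bounded operator norm, a number of directions proportional to $d$ must be unstable. This is incompatible with small $\mathcal I$.

Conversely, the second moment of the iterate is itself a comparison matrix, and its Frobenius norm grows at most exponentially in $k/d$. This gives the lower bound.

### 2.3 Outline for rest of paper

Section 3 controls $\mathcal I$, and Section 4 proves Theorem 1.3. Sections 5, 6 and 7 prove Theorems 1.4, 1.7 and 1.8 respectively.

## 3 Control over the Fisher information

**Lemma 3.1 (Second-order inequality).** *Let $Y$ be regular and $\lambda=b/|a^*Y|$. For every $Z\succeq0$,*
$$\mathbb E[\lambda\,a^*Za]\le\frac{2p}{2p-1}\cdot\frac{\operatorname{tr}Z}d+\frac{\|Z\|_{\rm op}\,\mathcal I(Y)}{4\theta}.\tag{3.1}$$
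*Moreover,*
$$\mathbb E\|\nabla L(Y)\|^2\le(\mathcal I(Y)+4\theta)\,d.\tag{3.2}$$

*Proof.* Fix $v\in\mathbb C^d$. Put $h_w=vw$, where $w$ runs over a real orthonormal basis of the row space $\mathbb C^p$. The function $\phi(Y)=(|a^*Y|^2+\sigma^2)^{1/2}$ satisfies
$$\sum_w\partial_{h_w}^2\phi\ge(2p-1)|a^*v|^2/\phi.$$
Integrate by parts against $\rho$, let $\sigma\downarrow0$, and average over $(a,b)$ with weight $db$. Since $\mathbb E\langle Y,h\rangle\langle\nabla\log\rho,h\rangle=-\|h\|^2$, we obtain
$$\sum_w\mathbb E\langle\nabla L,h_w\rangle\langle\nabla\log\rho,h_w\rangle\ge(2p-1)d\,\mathbb E[\lambda|a^*v|^2]-2p\|v\|^2.\tag{3.3}$$

By $xy\le(x+Ty)^2/4T$, the left side is at most $\mathbb E|v^*D|^2/4T$. Write $Z=\sum vv^*$, sum, and use $(2p-1)T\ge\theta$. This proves (3.1).

Summing (3.3) over an orthonormal basis of $\mathbb C^d$ gives $\mathbb E\langle\nabla L,\nabla\log\rho\rangle\ge-2pd$. Expanding $\mathbb E\|D\|^2$ now gives (3.2). ∎

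We compare SGD with a process from which the sampling noise has been removed. Let $\Gamma_\eta$ be defined like $\Gamma$, with $u/\max(|u|,\eta b)$ in place of $\operatorname{sgn}u$. Realize the perturbations in (1.1) as the increments of $\sqrt{2T}B_t$ over intervals of length $\tau$, where $B$ is a standard Brownian motion. With $k=\lfloor t/\tau\rfloor$, define
$$dY_t=\big(\Gamma_\eta(X^{(k)})-Y_t\big)\,dt+\sqrt{2T}\,dB_t,\qquad Y_0\sim N(0,TI_{2pd}),$$
where $Y_0$ is independent of everything else.

Then $Y_t$ is a stationary Ornstein–Uhlenbeck process plus a term of norm at most $\sqrt d$. Hence $\mathbb E\|Y_t\|^2\le6d$. Also, $Y_t-e^{-t}Y_0$ is independent of $Y_0$. So the density $\rho_t$ is a Gaussian convolution with Gaussian tails, and $Y_t$ is regular.

**Lemma 3.2 (Approximation error).** *If $\eta\le c$, then*
$$\mathbb E\|X^{(k)}-Y_t\|^2\le Ce^{-t}\big(d+\|X^{(0)}\|^2\big)+C\eta d.$$

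*Proof.* We have $\mathbb E\|Y_t-Y_{k\tau}\|^2\le C\tau d$, so it suffices to bound $E_k=X^{(k)}-Y_{k\tau}$. Subtracting the two updates gives
$$E_{k+1}=(1-\tau)E_k+M_k+R_k,\qquad R_k=\int_{k\tau}^{(k+1)\tau}(Y_t-Y_{k\tau})\,dt.$$
Here $M_k$ is the centered sampling noise, which is orthogonal in $L^2$ to $E_k$. With $e_k=\mathbb E\|E_k\|^2$,
$$\mathbb E\|M_k\|^2\le2\eta^2\big(1+\mathbb E\|X^{(k)}\|^2/d\big)\le C\eta\tau(d+e_k),\qquad\mathbb E\|R_k\|^2\le C\tau^3d.$$
Therefore, for small $\eta$,
$$e_{k+1}\le(1+\tfrac\tau2)\big[(1-\tau)^2e_k+C\eta\tau(d+e_k)\big]+C\tau^2d\le(1-\tau)e_k+C\eta\tau d.$$
Iterating proves the claim. ∎

**Theorem 3.3 (Approximate equilibrium).** *The output of a run with tolerance $\gamma$ can be coupled with a regular $Y$ such that*
$$\mathbb E\|Y\|^2\le6d,\qquad\mathcal I(Y)\le C\gamma,\qquad\mathbb Ef(\widehat X)\le\mathbb Ef(Y)+C\gamma.$$

*Proof.* Define the free energy
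$$\mathcal F_t=T\,\mathrm{KL}(\rho_t\,\|\,\rho_0)-\mathbb E\Phi(Y_t).$$
Then $\mathcal F_0\le0$ and $\mathcal F_t\ge-3d$. The Fokker–Planck equation reads $\partial_t\rho_t=-\operatorname{div}(\rho_tv_t)$, where
$$v_t(y)=-D(y)+\mathbb E\big[\Gamma_\eta(X^{(k)})-\Gamma(Y_t)\mid Y_t=y\big].$$
Differentiating and integrating by parts, we get
$$\frac{\mathcal F_t'}d=\frac{\mathbb E\langle D,v_t\rangle}d\le-\frac12\mathcal I(Y_t)+\frac12\delta_t,\qquad\delta_t=\frac1d\mathbb E\|\Gamma_\eta(X^{(k)})-\Gamma(Y_t)\|^2.\tag{3.4}$$
We always have $\delta_t\le4$.

Although $\Gamma$ need not be continuous, Lemma 3.1 keeps $Y_t$ away from its discontinuities. Put $t_0=C\log((2+\|X^{(0)}\|^2/d)/\gamma)$ and let $t\ge t_0$. Set
$$u=a^*X^{(k)},\qquad u'=a^*Y_t,\qquad\Delta=2|u-u'|+\eta b.$$
Lemma 3.2 gives $\mathbb E\Delta^2\le C\eta$. By the triangle inequality,
$$\left|\frac u{\max(|u|,\eta b)}-\operatorname{sgn}u'\right|^2\le\min\left(2,\frac\Delta{|u'|}\right)^2\le4\left(\frac\Delta{|u'|}\right)^{2/5}.$$
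Now use (2.1), Hölder's inequality, and (3.1) with $Z=I$:
$$\delta_t\le4\,\mathbb E\big[b^{8/5}\Delta^{2/5}\lambda^{2/5}\big]\le4(\mathbb Eb^4)^{2/5}(\mathbb E\Delta^2)^{1/5}(\mathbb E\lambda)^{2/5}\le C\eta^{1/5}\left(1+\frac{\mathcal I(Y_t)}\theta\right).$$
Since $\eta=c\gamma^5$ and $\gamma\le\theta$, this is at most $(\gamma+\mathcal I(Y_t))/2$.

Integrating (3.4) up to $t_1=K\tau$ yields
$$\int_{t_0}^{t_1}\mathcal I(Y_t)\,dt\le\gamma t_1+8t_0+12.$$
By (1.2), $t_1\ge2t_0/\gamma$. The average of $\mathcal I(Y_t)$ over $[t_1/2,t_1)$ is thus at most $C\gamma$.

Take $t$ uniform in that interval, and set $Y=Y_t$ and $\widehat X=X^{(k)}$. The field $D$ of this mixture is the conditional expectation, given $Y$, of the field $D$ of $Y_t$. Jensen's inequality gives $\mathcal I(Y)\le C\gamma$. The last claim follows from Lemma 3.2, since $\sqrt{2f}$ is $d^{-1/2}$-Lipschitz. ∎

## 4 Proof of Theorem 1.3

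*Proof of (a).* Choose $Z_0$ with $F(Z_0)\le F_*+\epsilon$, $\operatorname{tr}Z_0\le d$ and $\operatorname{tr}Z_0^2\le\chi d$. Obtain $Z$ by capping its eigenvalues at $\chi/\epsilon^2$. Then $\operatorname{tr}(Z_0-Z)\le\epsilon^2d$, so
$$F(Z)\le F(Z_0)+\mathbb Eb\sqrt{a^*(Z_0-Z)a}\le F_*+2\epsilon.$$

Let $Y$ be given by Theorem 3.3. The inequality $2b\sqrt{a^*Za}\le\lambda\,a^*Za+b|a^*Y|$ and (3.1) imply
$$2F(Z)\ge\mathbb Eb^2-\mathbb Eb|a^*Y|-\frac1{2p-1}-\frac{C\chi\gamma}{\epsilon^2\theta}.$$
On the other hand, $\langle\nabla L,Y\rangle=\|Y\|^2-\Phi(Y)$, so
$$2\mathbb Ef(Y)=\mathbb Eb^2-\mathbb Eb|a^*Y|+\frac1d\mathbb E\langle\nabla L,Y\rangle.$$
Integration by parts gives
$$\mathbb E\langle\nabla L,Y\rangle=\mathbb E\langle D,Y\rangle+2\theta d\le(C\sqrt\gamma+2\theta)d.$$
With $p\ge1/\epsilon$, $\theta=\epsilon$ and $\gamma=\epsilon^4/\chi$, every error term is $O(\epsilon)$. ∎

*Proof of (b).* Write (1.1) as $X\mapsto X+a\,\varphi(a^*X)+\sigma W$, where $\sigma^2\le2/pd$. The function $\varphi(u)$ is the projection of $u$ onto the ball of radius $\eta b$, minus $\eta u$. It is odd and $1$-Lipschitz.

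View the iterates as vectors in $\mathbb R^{2pd}$. Given the samples, $X^{(k)}$ is an odd Lipschitz function of the Gaussian perturbations, and so has mean zero. The Gaussian Poincaré inequality bounds its second moment matrix $\Sigma$ by
$$\Sigma\preceq\sigma^2\sum_{i=1}^k\mathbb EJ_{i,k}J_{i,k}^\top,\qquad J_{i,k}=\frac{\partial X^{(k)}}{\partial X^{(i)}}.\tag{4.1}$$

Let $Q$ be the projection $X\mapsto aa^*X$. The Jacobian $A$ of one step is the identity on the kernel of $Q$. It preserves the range of $Q$ and has norm at most $2$ there. Thus $(A^\top A)^2\preceq I+15Q$. For symmetric $S$, Cauchy–Schwarz gives
$$\operatorname{tr}\big[(ASA^\top)^2\big]\le\operatorname{tr}\big[(A^\top A)^2S^2\big]\le\operatorname{tr}S^2+15\operatorname{tr}(QS^2).$$
Each $Q$ is independent of the past and has mean $I/d$. Hence
$$\mathbb E\|J_{i,k}J_{i,k}^\top\|^2\le2pd\,e^{15k/d}.$$

Let $Z_k=\mathbb EX^{(k)}X^{(k)*}$. For Hermitian $H$, the map $X\mapsto HX$ has real Frobenius norm $\sqrt{2p}\,\|H\|$. By duality and (4.1),
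$$\|Z_k\|\le\sqrt{2p}\,\|\Sigma\|\le\frac{4k}d\,e^{7.5k/d}\sqrt d\le e^{9k/d}\sqrt d.$$
So $Z=\mathbb E\widehat X\widehat X^*$ satisfies $\operatorname{tr}Z^2\le de^{18K/d}$. By convexity, $F(Z)\le\mathbb Ef(\widehat X)\le F_*+\epsilon$. Therefore $\chi(\epsilon)\le e^{18K/d}$. ∎

The proof of (b) applies to every odd $1$-Lipschitz $\varphi$, even one that changes from step to step.

**Remark 4.1 (Gaussian measurements).** Let $a$ be uniform on the real unit sphere, and let $b=|a^*x|$ for a real $x$ with $\|x\|^2=d/2$. The $L^1$ and $L^2$ norms of Gaussian quadratic forms are equivalent, so $\mathbb E|a^\top Ha|\ge c\|H\|/d$ for real symmetric $H$. If $F(Z)\le\epsilon$, then $\mathbb E|a^*Za-b^2|\le C\sqrt\epsilon$, and hence $\|\operatorname{Re}Z-xx^\top\|\le C\sqrt\epsilon\,d$. For small $\epsilon$ this gives $\chi(\epsilon)\ge d/16$.

## 5 Lagged weights and proof of Theorem 1.4

Set
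$$M=\lceil\epsilon^{-4}(2+\log\chi)\rceil,\qquad\ell=\lceil CdM^2\rceil,\qquad p=\lceil C\epsilon^{-4}\rceil.$$
The algorithm has $M$ rounds, and round $i$ produces a matrix $X_i$. Define
$$\lambda_i(a,b)=\frac b{\max(|a^*X_i|,\epsilon b)},\qquad w_i=\frac{\epsilon^3}2\sum_{l<i}(\lambda_l-1).$$
Round $i$ starts from a fresh matrix of independent complex Gaussians with variance $1/p$. It takes $\ell$ steps
$$X\leftarrow X+\frac d\ell\,w_i(a,b)\,aa^*X,$$
each with a fresh sample, and calls the result $X_i$. The output is $X_i$ for a uniformly random $i$. The sample and memory counts are as claimed, and $|w_i|\le\epsilon^2M$.

Each round approximates a matrix exponential. We need the error to be small relative to the Frobenius norm, which may be far below $\sqrt d$ times the operator norm.

**Lemma 5.1 (Relative error of a random product).** *Let $|w(a,b)|\le B$, $H=d\,\mathbb E[w\,aa^*]$ and $\ell\ge4d\max(B^2,1)$. If $U$ is a product of $\ell$ independent copies of $I+\frac d\ell w\,aa^*$, then*
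$$\mathbb E\|U-e^H\|^2\le\frac{CdB^2}\ell\operatorname{tr}e^{2H}.$$

*Proof.* Put $A=I+H/\ell\succeq I/2$. Let $U_k$ be the partial products and $S_k=\mathbb EU_kU_k^*$. Then
$$S_{k+1}\preceq AS_kA+\frac{dB^2}{\ell^2}\Psi(S_k),\qquad\Psi(S)=d\,\mathbb E[aa^*Saa^*].$$
The map $\Psi$ is completely positive, unital and trace preserving. It therefore contracts the normalized Schatten norms $\|S\|_q=(\operatorname{tr}|S|^q/d)^{1/q}$, which increase with $q$.

Let the exponent decrease with time. Hölder's inequality gives
$$\|S_{k+1}\|_{\ell/(k+1)}\le\left(\|A\|_{2\ell}^2+\frac{dB^2}{\ell^2}\right)\|S_k\|_{\ell/k}.$$
Starting from $\|S_0\|_\infty=1$, we obtain $\operatorname{tr}S_\ell\le e^{4dB^2/\ell}\operatorname{tr}A^{2\ell}$.

Since $\mathbb EU=A^\ell$, we have $\mathbb E\|U-A^\ell\|^2=\operatorname{tr}S_\ell-\operatorname{tr}A^{2\ell}$. Finally, $A^\ell$ commutes with $e^H$ and lies between $e^{-B^2/\ell}e^H$ and $e^H$. ∎

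*Proof of Theorem 1.4.* Put
$$G_i=d\,\mathbb E_a[(\lambda_i-1)aa^*],\qquad Z_i=\exp\Big(\epsilon^3\sum_{l<i}G_l\Big),\qquad z_i=\frac{\mathbb E\operatorname{tr}Z_i}d.$$
Note that $\|G_i\|_{\rm op}\le1/\epsilon$.

Condition on the earlier rounds, and let $U$ be the product in round $i$. Given $U$ and $a$, the variable $|a^*X_i|^2$ has mean $\|a^*U\|^2$ and relative standard deviation $p^{-1/2}$. Lemma 5.1 bounds $\mathbb E\|U-Z_i^{1/2}\|^2$ by a small multiple of $\epsilon^4\operatorname{tr}Z_i$. By Cauchy–Schwarz and isotropy,
$$\mathbb E\big||a^*X_i|^2-a^*Z_ia\big|\le\epsilon^2z_i.\tag{5.1}$$
In particular, $z_i\le2\mathbb E|a^*X_i|^2\le8\mathbb Ef(X_i)+4$.

Choose $Z$ with $F(Z)\le F_*+\epsilon$, $\operatorname{tr}Z\le d$ and $\operatorname{tr}Z^2\le\chi d$. Jensen's inequality gives $\operatorname{tr}Z\log Z\le d(1+\log\chi)$. The Golden–Thompson inequality and the duality between entropy and the trace exponential give
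$$\operatorname{tr}Z_{i+1}\le\operatorname{tr}Z_i+\epsilon^3\langle G_i,Z_i\rangle+\epsilon^4\operatorname{tr}Z_i,\qquad\epsilon^3\sum_i\langle G_i,Z\rangle\le\operatorname{tr}Z_{M+1}+\operatorname{tr}Z\log Z.$$
Combining these with (5.1), we get
$$\frac1{Md}\sum_i\mathbb E\langle G_i,Z-X_iX_i^*\rangle\le\epsilon+\frac{2\epsilon}M\sum_iz_i.\tag{5.2}$$

Write $r=|a^*X_i|$ and $q=a^*Za$. Then $\lambda_iq\ge2b\sqrt q-br-\epsilon b^2$ and $\lambda_ir^2\le br$. Hence
$$\frac1d\langle G_i,Z-X_iX_i^*\rangle=\mathbb E_a(\lambda_i-1)(q-r^2)\ge2f(X_i)-2F(Z)-\epsilon.$$
So (5.2) becomes $(2-16\epsilon)\mathbb Ef(\widehat X)\le2F(Z)+10\epsilon$. Since $F_*\le F(0)\le1/2$, the theorem follows. ∎

## 6 Local measurements and proof of Theorem 1.7

For a fixed decomposition, let $m_i$ be the rank of $P_i$, and put $\beta_i^2=d\,\mathbb E_a[b^2\mathbf 1_{\mathcal E_i}]$. Markov's inequality gives $\mathbb P(\mathcal E_i)\le2m_i/d$. By Cauchy–Schwarz,
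$$\sum_i\beta_i^4/m_i\le2d.\tag{6.1}$$

*Proof of (a).* Let $VV^*$ minimize $F$, so that $\|V\|^2\le d$. For each nonzero $V_i=P_iV$, set
$$\alpha_i=\frac{d\,\mathbb E_a[b|a^*V_i|\mathbf 1_{\mathcal E_i}]}{\|V_i\|}\le\beta_i,\qquad Z=\sum_i\alpha_i^2\frac{V_iV_i^*}{\|V_i\|^2}.$$
Then $\operatorname{tr}Z^2\le\sum\alpha_i^4\le2md$ by (6.1). On $\mathcal E_i$ we have $\sqrt{a^*Za}\ge\alpha_i|a^*V_i|/\|V_i\|$. Therefore
$$dF(Z)-\tfrac d2\mathbb Eb^2\le-\tfrac12\sum_i\alpha_i^2\le\sum_i\big(\tfrac12\|V_i\|^2-\alpha_i\|V_i\|\big)=\tfrac12\|V\|^2-d\,\mathbb E_ab|\tilde a^*V|.$$
Thus $F(Z)\le F_*+\mathbb E_ab|(a-\tilde a)^*V|$. The last term has mean at most $\epsilon$ over the decomposition, so some decomposition works. ∎

For $p=1$, inequality (3.1) is too weak. We replace it with a statement about moves of finite size: a variable in approximate equilibrium is unlikely to lie just across a low barrier from a better point.

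**Lemma 6.1 (Crossing a barrier).** *Let $Y$ be regular. Fix a vector $h$ and numbers $g,B\ge0$. Let $\mathcal A_h$ be the set of $y$ such that*
$$L(y+h)\le L(y)-g,\qquad\max_{0\le s\le1}L(y+sh)\le L(y)+B.$$
*Then*
$$\mathbb P(Y\in\mathcal A_h)\le2e^{-g/T}+\frac{e^{B/T}}{2T^2}\,\mathbb E\langle D,h\rangle^2.$$

*Proof.* Put $\pi=e^{-L/T}$ and $\psi=\sqrt{\rho/\pi}$. Then $\psi$ is locally Lipschitz, with $\nabla\psi=\psi D/2T$. For almost every $y$,
$$\psi(y)^2\le2\psi(y+h)^2+2\int_0^1\langle\nabla\psi(y+sh),h\rangle^2ds.$$
On $\mathcal A_h$ we have $\pi(y)\le e^{-g/T}\pi(y+h)$ and $\pi(y)\le e^{B/T}\pi(y+sh)$. Multiply by $\pi(y)$, integrate over $\mathcal A_h$, and translate the variable of integration. ∎

*Proof of Theorem 1.7(b).* Let $Y$ be given by Theorem 3.3, independent of the decomposition. Let $x$ minimize $f$ on $\mathbb C^d$, so that $\|x\|^2\le d$. Put $h_i=P_i(x-Y)$.

*Step 1: the excess loss is a sum of local gains.* With $u=a^*Y$, define
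$$R(v)=|u+v|-|u|-\langle\operatorname{sgn}u,v\rangle.$$
This function is nonnegative and $2$-Lipschitz, and $R(0)=0$. For every $h$,
$$L(Y)-L(Y+h)=-\langle\nabla L,h\rangle-\tfrac12\|h\|^2+d\,\mathbb E_a[b\,R(a^*h)].\tag{6.2}$$
Set
$$g_i=-\langle\nabla L,h_i\rangle-\tfrac12\|h_i\|^2+d\,\mathbb E_a[b\,R(a^*h_i)\mathbf 1_{\mathcal E_i}].$$
Then $L(Y+h_i)\le L(Y)-g_i$. Moreover, $\sum_ig_i$ is the right side of (6.2) for $h=x-Y$, with $\tilde a^*h$ in place of $a^*h$. Locality therefore gives
$$\mathbb EL(Y)-L(x)\le\mathbb E\sum_ig_i+C\epsilon d.\tag{6.3}$$

*Step 2: exceptional blocks.* Fix the decomposition, and write $q_i=\|P_i\nabla L(Y)\|$. By Cauchy–Schwarz,
$$g_i\le(q_i+2\beta_i)\|h_i\|-\tfrac12\|h_i\|^2\le q_i^2+4\beta_i^2.\tag{6.4}$$
Call block $i$ *typical* if $q_i^2$ and $\beta_i^2$ are both at most $m_i/\epsilon$. Any other block has $g_i\le5q_i^2+4\epsilon\beta_i^4/m_i$. By (3.2) and (6.1), those blocks contribute at most $C\epsilon d$ to (6.3).

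*Step 3: typical blocks.* Let $\mathcal B_i$ be the event that block $i$ is typical and $g_i>\epsilon m_i$. On this event, (6.4) gives $g_i\le5m_i/\epsilon$ and $\|h_i\|\le6\sqrt{m_i/\epsilon}$.

Convexity of $\Phi$ implies $L(y+\xi)+L(y-\xi)\le2L(y)+\|\xi\|^2$. So on $\mathcal B_i$, at least half of the points $h$ in the range of $P_i$ within distance $\sqrt{\epsilon m_i}$ of $h_i$ satisfy
$$L(Y+h)\le L(Y)-\epsilon m_i/2.$$
These points have norm at most $7\sqrt{m_i/\epsilon}$. By (6.2), they also satisfy $L(Y+sh)\le L(Y)+32m_i/\epsilon$ for $0\le s\le1$.

Apply Lemma 6.1 with $g=\epsilon m_i/2$ and $B=32m_i/\epsilon$, and average over $h$ in the ball of radius $7\sqrt{m_i/\epsilon}$ in the range of $P_i$. This gives
$$\frac12\Big(\frac\epsilon7\Big)^{2m_i}\mathbb P(\mathcal B_i)\le2e^{-\epsilon m_i/2T}+\frac{25m_i}{\epsilon T^2}\,e^{32m_i/(\epsilon T)}\,\mathbb E\|P_iD\|^2.$$
Since $T=c\epsilon^2$ with $c$ small,
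$$\mathbb P(\mathcal B_i)\le\epsilon^2+e^{Cm/\epsilon^3}\,\mathbb E\|P_iD\|^2.$$
The typical blocks therefore contribute at most
$$\sum_i\Big(\epsilon m_i+\frac{5m_i}\epsilon\,\mathbb P(\mathcal B_i)\Big)\le6\epsilon d+e^{Cm/\epsilon^3}\gamma d.$$
This is at most $7\epsilon d$ when the constant in the tolerance is large enough. Now use (6.3) and Theorem 3.3. ∎

## 7 Spurious minima and proof of Theorem 1.8

The local minima below are analogues of the twisted states of oscillator rings [23]. The escape estimate is of Freidlin–Wentzell type [6].

*Proof of (a).* Take $n=1$, the probe $g=(2,1,0,\dots,0)/\sqrt5$, and $b=|a^*x|$ with $x\equiv1/2$. Write $r_j=|y_j|$ and $\psi_j=\arg(y_{j+1}\bar y_j)$. Then $f(y)=d^{-1}\sum_j\phi(r_j,r_{j+1},\psi_j)$, where
$$\phi(r,r',\psi)=\frac1{10d}\sum_{\omega\in\frac{2\pi}d\{0,\dots,d-1\}}\Big(|2r+r'e^{i(\psi+\omega)}|-|1+\tfrac12e^{i\omega}|\Big)^2.$$

The function $\phi$ vanishes at $(\frac12,\frac12,0)$. There the first modulus lies in $[\frac12,\frac32]$, and its square has differential
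$$(4\dot r+\dot r')+2(\dot r+\dot r')\cos\omega-\dot\psi\sin\omega.$$
For $d\ge3$, the functions $1,\cos\omega,\sin\omega$ are orthogonal on the grid. So $\phi$ is strongly convex on a fixed cube around this point, uniformly in $d$.

For large $d$, choose $\psi\in(2\pi/d)\mathbb Z$ between $c_0$ and $2c_0$, with $c_0$ a small constant. Then $\phi(r,r,\psi)$ has a minimizer $r$ in the interior of the cube. Put $y^\circ_j=re^{ij\psi}$. Every nearby signal has $\sum_j\psi_j=d\psi$, so Jensen's inequality shows that $y^\circ$ is a local minimum. It is nondegenerate up to a global phase, and $f(y^\circ)\ge c\psi^2$. ∎

*Proof of (b).* Fix a dimension $d_0$ for which (a) holds. Form the direct sum of $d/(d_0+1)$ copies of that instance and equally many one-dimensional instances with $b=0$. Sample each summand in proportion to its dimension. Start each copy at $y^\circ$, and each extra coordinate at $1$.

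The second moment of an extra coordinate satisfies $v_{k+1}\ge(1-2\tau)v_k+4\theta\tau$, so $v_k\ge\theta$ for all $k$. Thus $\mathbb Ef(\widehat X)\le\epsilon$ forces $\eta\le\theta\le C\epsilon$.

Now consider one copy, and let $U$ be its contribution to $L$ minus the value at $y^\circ$. Within a small distance $2r_0$ of the circle $\{e^{i\alpha}y^\circ\}$, the safeguard is inactive, $U$ is comparable to the squared distance from the circle, and $\|\nabla U\|^2\ge cU$.

There, each increment is a sum $\zeta+\zeta'$ of independent terms. The first is nonzero with probability at most $d_0/d$, has norm at most $C\eta$, and has mean $-\tau\nabla U$. The second is Gaussian with variance $2\theta\tau$ in each real coordinate. By convexity of $\Phi$, the increase in $U$ is at most
$$\langle\nabla U,\zeta+\zeta'\rangle+\|\zeta\|^2+\|\zeta'\|^2.$$
Take $s=c_1/\theta$ with $c_1$ small. Using $e^x\le1+x+x^2$ for the first term and the Gaussian moment generating function for the second, we get
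$$\mathbb E\big[e^{sU_{k+1}}\mid X^{(k)}\big]\le e^{sU_k}\exp\Big(\tau\big(C-\tfrac s2\|\nabla U\|^2\big)\Big)\le e^{sU_k}+C\tau.$$

Stop when the distance first exceeds $r_0$. At that time $U\ge c$, unless a Gaussian increment exceeded $r_0/2$, which has probability at most $C\tau e^{-c/\theta}$ per step. By optional stopping, the copy escapes within $K$ steps with probability at most $C(1+K\tau)e^{-c/\theta}$.

If this bound is below $1/2$, then $\mathbb Ef(\widehat X)$ is at least a positive constant. For small $\epsilon$ we conclude that $K\ge de^{c/\epsilon}$. ∎

## 8 Conclusion and discussion

The coherence number determines when perturbed online SGD fits phaseless data in a linear number of steps. The argument tracks the free energy of the law of the iterate, and so needs no symmetry of the measurements.

### 8.1 From the loss to the signal

For noiseless data, $\mathbb E_a\big||a^*X|^2-b^2\big|\le2f(X)+2\sqrt{2f(X)}$. Any $L^1$ stability estimate for the lifted measurements, such as the one in Remark 4.1, therefore turns our bounds into recovery guarantees.

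For ptychography, the classical deconvolution identity at lag $l$ reads
$$\frac1d\sum_\omega|a^*X|^2e^{2\pi i\langle\omega,l\rangle/N}=\sum_j\bar g_{j+l-t}\,g_{j-t}\,(XX^*)_{j+l,j}.$$
Suppose this convolution has an inverse of norm $\kappa_l$ on $\ell^1$. When $f(X)\le1$, we obtain
$$\frac1d\sum_j\big|(XX^*-xx^*)_{j+l,j}\big|\le C\kappa_l\sqrt{f(X)}.$$
For probes with bounded $\kappa_l$, then, $O(d)$ steps recover the intensities and the local phase differences to any fixed accuracy. Slow drifts of the phase across the object are not resolved at fixed accuracy. This same freedom is what keeps $\chi$ bounded.

### 8.2 Open questions

For the update (1.1), our bounds leave a gap between $\log\chi$ and a power of $\chi$. We do not know whether the lagged weights of Theorem 1.4 are necessary for polylogarithmic dependence. We also do not know whether a decreasing noise level can make the single-mode method polynomial in $1/\epsilon$ on noiseless ptychographic data, or whether the sampling noise alone can replace the perturbation, as it does in [20].

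## Appendix A. Locality calculations

*Proof of Lemma 1.6.* Let $R=\lceil Cnr/\epsilon^2\rceil$ and $S=Cns/\epsilon^2$.

Cut each circle $\mathbb Z/N$ into intervals with lengths between $R$ and $2R$, leaving it uncut if $N<2R$. On each resulting box $Q$, take the discrete Fourier basis, with frequencies $\xi\in(\mathbb R/\mathbb Z)^n$. Cut each frequency circle into arcs with lengths between $S$ and $2S$, leaving it uncut if $S>1/2$. Group the basis vectors by spatial box and frequency box. The resulting projections have rank at most $(4RS+1)^n$.

Given $a$, draw a basis vector $e_{Q,\xi}$ with probability $|e_{Q,\xi}^*a|^2$. Then $\mathbb E(1-\max_i\|P_ia\|^2)$ is at most the probability that $t\notin Q$, or that $\xi$ and $\omega/N$ lie in different boxes. We bound these separately.

The box $Q$ is distributed as the box containing $t+j$, where $j$ has law $|g|^2$. Since $t$ is uniform, $\mathbb P(t\notin Q)\le nr/R$.

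Averaging $aa^*$ over $t$ gives a mixture of plane waves with frequency $\nu=(\omega+\omega')/N$, where $\omega'$ has law $|\hat g|^2$. The points $\nu$ and $\omega/N$ lie in different boxes with probability at most $ns/S$.

If space is uncut, then $\xi=\nu$. Otherwise, on an interval of length $\ell\ge R$, each value of $\xi_l$ has probability at most $(2\ell|\xi_l-\nu_l|)^{-2}$. For $y=\sqrt{S/R}\ge1/R$, this gives
$$\mathbb P(|\xi_l-\nu_l|>y)\le\frac C{Ry}.$$
Also, $\nu_l$ lies within $y$ of a cut with probability at most $Cy/S$. Altogether,
$$\mathbb E\|a-\tilde a\|^2\le2\,\mathbb E\Big(1-\max_i\|P_ia\|^2\Big)\le Cn\Big(\frac rR+\frac sS+\frac1{\sqrt{RS}}\Big)\le\epsilon^2.$$

Finally, conjugate the decomposition by a uniformly random translation and modulation. The law of $aa^*$ is invariant under these operators, so the last bound is unchanged. The matrix $\mathbb E(a-\tilde a)(a-\tilde a)^*$ now commutes with every translation and modulation, and is therefore a multiple of the identity. Its trace is at most $\epsilon^2$, which proves the lemma. ∎
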